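# The Critical Task Size for Task-Global Private Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-global differential privacy protects every record of a task-owner from all other participants, including the meta-learner. It is known to be compatible with meta-learning for convex losses. We determine what it costs for general bounded losses. Suppose the meta-learner must choose, to excess risk $\alpha$, among $N$ inductive biases, and records have $b$ bits. We show that there is a *critical task size*

$$m^*=\frac{\log N\,\sqrt{b\,\min\{b,\log(1/\delta)\}}}{\alpha^2\varepsilon}.$$

This is the size at which one owner can privately publish all $N$ of its losses. Above it, the non-private number of tasks suffices. Below it, there are problems on which every interactive protocol fails until the number of tasks is polynomial in $\min\{N,2^b,1/\delta\}$. The threshold is sharp up to constants under pure privacy, and up to the square root of a logarithm otherwise. We also find the minimax risk, up to constants, for records of unrestricted length. Finally, we show that the dual VC dimension decides which finite classes can be learned with polylogarithmically many tasks and records.

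## 1 Introduction

A meta-learner uses many training tasks to find an inductive bias, such as an initialization or a representation, that helps on a new task. When tasks belong to hospitals or companies, their owners may not trust the meta-learner with their records. Li, Khodak, Caldas and Talwalkar (2020) formalized *task-global* differential privacy (DP) for this situation: everything an owner sends must be private with respect to each of its records. They proposed it as a compromise between *global* DP, which trusts the meta-learner, and *local* DP, which hides each owner's whole dataset. They supported it with a transfer-risk bound for convex losses and with experiments on non-convex ones.

This leaves open how powerful the compromise is in general. For the two extremes, the standard test is to choose the best of $N$ candidates. Under global DP this takes $O(\log N)$ tasks, and under local DP it takes $\Omega(N)$. Task-global DP might appear close to global DP, since an owner with $O(\log N)$ records can already run the exponential mechanism. But that finds the best candidate for one task, whereas the meta-learner needs the best candidate on average over tasks.

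There is a brute-force solution. Each owner privately publishes its loss for *every* candidate, and the meta-learner averages. Our main result is that, in the worst case, essentially nothing does better. Our contributions are as follows.

1. **A critical task size** (Theorem 3.1). Choosing one good candidate requires each owner to hold nearly as many records as publishing all $N$ losses does. This holds for arbitrary interaction and for up to exponentially many tasks. It also holds when the test task makes the final choice using records of its own.
2. **The minimax rate for unrestricted records** (Theorem 3.2). With $T$ tasks of $m$ records, the optimal excess risk has order $\sqrt{\log N/T}+\sqrt{N/(\kappa T)}$ for an explicit $\kappa\le\varepsilon^2m^2$. Thus task-global DP saves at most a factor of order $m^2$ in tasks over local DP, and it can be exponentially worse than global DP.
3. **A characterization for every finite class** (Theorem 3.3). A class of $N$ classifiers is learnable with $\mathrm{polylog}\,N$ tasks and records if and only if its dual VC dimension is at most $\mathrm{polylog}\,N$.
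4. **Consequences for gradient-based meta-learning** (Corollary 4.1). The lower bounds apply to learning an initialization for gradient descent on smooth non-convex losses.

### 1.1 Related Work

**Private meta-learning.** Much of the work after Li et al. (2020) assumes a trusted curator. It covers initializations (Zhou and Bassily, 2022), linear representations (Jain et al., 2021), and separations between personalization frameworks (Aliakbarpour et al., 2024).

**Privacy across silos.** Task-global DP is also studied as inter-silo record-level DP and as federated DP. Optimal or near-optimal rates are known for Euclidean convex optimization (Lowy and Razaviyayn, 2023; Gao et al., 2024) and for several estimation problems (Cai et al., 2024; Auddy et al., 2026). Closest to us, Zhang et al. (2024) give a lower bound for sparse mean estimation with identically distributed sites under pure DP. That bound is capped by the error of one site working alone. Our bounds exploit differences between tasks, and they persist far beyond the size at which an owner can solve its own task.

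**Selection and multiparty lower bounds.** Selection is hard under local DP (Kasiviswanathan et al., 2011; Ullman, 2018; Duchi and Rogers, 2019). Asi et al. (2026) prove lower bounds for algorithms that use noisy aggregation. In these models no party runs a general private algorithm on many records. The two-party bounds of McGregor et al. (2010) and Chen et al. (2021) do allow this, but they concern computing particular low-sensitivity functions.

**Query release.** The quantity $m^*$ is the worst-case sample complexity of privately releasing $N$ averages. The upper bounds are due to Hardt and Rothblum (2010) and, for pure DP, Fitzsimons (2026). For lower bounds see Bun et al. (2014) and Lyu and Talwar (2024). Those lower bounds do not imply ours. Here no owner has to publish anything accurate, because weak signals can be combined across tasks. Dual dimensions appear in the study of synthetic data in Bousquet et al. (2020).

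**Techniques.** We borrow the following:

- the Hellinger inequality of Jayram (2009), which Braverman et al. (2016) used for distributed estimation;
- the fingerprinting identity (Dwork et al., 2015);
- the replication of records (Steinke and Ullman, 2016);
- the division of a dataset into blocks (Bun et al., 2014).

Lemma B.1 is related to Fisher-information bounds under privacy (Barnes et al., 2020), to log-Sobolev bounds on mutual information (Aras et al., 2019), and to max-information bounds (Rogers et al., 2016). It gives a high-probability bound on leakage about the *population*, which is what we need to rule out very weak signals.

## 2 Meta-Learning without a Trusted Meta-Learner

### 2.1 Learning an Inductive Bias

A *problem* consists of a finite record space $\mathcal Z$, a set $\Phi$ of $N\ge2$ candidates, and a loss $\ell:\Phi\times\mathcal Z\to[0,1]$. A task is a distribution $P$ on $\mathcal Z$, with risk $\ell_P(\phi)=\mathbb E_{z\sim P}\,\ell(\phi,z)$. Tasks $P_1,\dots,P_T$ are drawn independently from an unknown $\mathcal Q$, and owner $t$ holds $D_t\sim P_t^m$.

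The transfer risk is $R(\phi)=\mathbb E_{P\sim\mathcal Q}\,\ell_P(\phi)$. The *excess risk* of an output $\hat\phi$ is $\mathbb E\,\ell_P(\hat\phi)-\min_\phi R(\phi)$, where $P\sim\mathcal Q$ is a fresh test task. Unless we say otherwise, the meta-learner chooses $\hat\phi$ without data from $P$.

This formulation includes few-shot adaptation. Let $z$ be an episode consisting of a support set and a query example, and let $\ell(\phi,z)$ be the query loss after adapting from $\phi$. If episodes are disjoint, protecting episodes protects individual examples.

### 2.2 Threat Model

The participants may exchange messages for any finite number of rounds, and owners may use private coins. The transcript $\Pi$ contains all messages and the meta-learner's coins. A protocol is **task-global $(\varepsilon,\delta)$-DP** if, for every $t$ and all fixed datasets of the other owners,

$$\Pr[\Pi\in A\mid D_t]\le e^\varepsilon\Pr[\Pi\in A\mid D_t']+\delta$$

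for all events $A$ and all $D_t,D_t'$ that differ in one record. This also covers protocols with private channels in which each owner is protected against the coalition of all other participants, since that coalition sees every message.

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/3$, with $\log(1/0)=\infty$. Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

## 3 The Power of Task-Global Privacy

### 3.1 Algorithms

The upper bounds use two simple protocols. The first relies on the following known results.

**Fact 3.1.** Let $|\mathcal Z|\le2^b$ and $\alpha\le1/2$. From $m$ records, all $N$ empirical losses can be released with expected maximum error at most $\alpha$:

- under $(\varepsilon,\delta)$-DP, if $m\ge C\sqrt{b\log(1/\delta)}\,\log(Nb/\alpha)/(\alpha^2\varepsilon)$ (Hardt and Rothblum, 2010; Hardt et al., 2012);
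- under $(\varepsilon,0)$-DP, if $m\ge Cb\log N/(\alpha^2\varepsilon)$ (Fitzsimons, 2026).

**Algorithm 1 (publish and average).** Each owner releases all $N$ empirical losses using Fact 3.1 with error $\alpha/4$. The meta-learner returns the candidate with the smallest average.

The second protocol adapts median elimination (Even-Dar et al., 2006). Let
$$J=\max\{1,\lfloor\varepsilon m\rfloor,\lfloor\varepsilon^2m^2/\log(1/\delta)\rfloor\}.$$
An owner *evaluates* up to $J$ candidates by sending their empirical losses plus independent noise. The noise is Laplace with scale $J/(\varepsilon m)$ if $J=\max\{1,\lfloor\varepsilon m\rfloor\}$, and is $\mathcal N(0,4)$ otherwise.

**Algorithm 2 (halving).** Put $t_0=JT/(64N)$. If $t_0<1$, return any candidate. Otherwise:

1. In round $i=0,1,\dots$, while the number $N_i$ of surviving candidates exceeds $J$, split them into $\lceil N_i/J\rceil$ groups of size at most $J$. Have $\lceil t_0(3/2)^i\rceil$ fresh owners evaluate each group. Keep the $\lceil N_i/2\rceil$ candidates with the smallest averages.
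2. Have all unused owners evaluate the survivors, and return the one with the smallest average.

### 3.2 Privacy Guarantees

Each owner speaks at most once in either algorithm. In Algorithm 1 its message is private by Fact 3.1. In Algorithm 2 the vector of losses has $\ell_1$-sensitivity at most $J/m$ and $\ell_2$-sensitivity at most $\sqrt J/m$, so the Laplace and Gaussian mechanisms apply (Dwork and Roth, 2014). By post-processing, both protocols are task-global $(\varepsilon,\delta)$-DP.

### 3.3 Learning Guarantees and Lower Bounds

We can now state the main result. Proofs are in the appendices.

**Theorem 3.1 (critical task size).** Let $N\ge3$ and $b\ge1$ be integers, let $\alpha\le1/6$, and put
$$L=\min\{b,\log(1/\delta)\},\qquad m^*=\frac{\sqrt{bL}\,\log N}{\alpha^2\varepsilon},\qquad\Lambda=\frac{Tb\log N}{\alpha\varepsilon}.$$
Suppose that $\min\{N,2^b,1/\delta\}\ge\Lambda^C$.

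**(a)** If $m\ge Cm^*$ and $T\ge C\log N/\alpha^2$, then Algorithm 1 has excess risk at most $\alpha$ for every problem with $N$ candidates and $|\mathcal Z|\le2^b$, and for every $\mathcal Q$.

**(b)** If
$$m\le\frac{c\,m^*}{\sqrt{\min\{\log\Lambda,\ b/L\}}},$$
then there is such a problem, with losses in $\{0,1\}$, on which every task-global $(\varepsilon,\delta)$-DP protocol has excess risk greater than $\alpha$ for some $\mathcal Q$. This remains true if $\hat\phi\in\Phi$ may depend arbitrarily on $k\le c\log N/\alpha^2$ records of the test task.

Part (a) follows directly from Fact 3.1; the contribution is part (b). The two parts match up to constants when $\delta\le2^{-b}$, which includes pure DP. In general they differ by a factor of at most $O(\sqrt{\log\Lambda})$.

The restrictions on $T$ and $k$ are necessary, apart from their constants. With polynomially many tasks in $N$ or $2^b$, a locally private protocol succeeds. With polynomially many in $1/\delta$, each owner can reveal its data with probability $\delta$. With $k\ge C\log N/\alpha^2$, the test task needs no help.

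The cost comes from the combination of distrust and differing tasks. Let $n_0=C(\log N/\alpha^2+\log N/(\alpha\varepsilon))$, the sample size of the exponential mechanism (McSherry and Talwar, 2007). Under global DP, $n_0$ tasks with one record each suffice. If all tasks are identical, one owner with $n_0$ records suffices.

The proof of (b) has four steps.

1. A private mechanism with few records reveals, with high probability, only a small fraction of the information in its population's parameters.
2. It therefore has almost no advantage in predicting the mean of a random sparse parity, although that mean is typically close to $\pm1$.
3. Each task consists of about $\log N/\alpha^2$ such populations, and each candidate specifies one parity per population. A uniform convergence argument shows that $N$ random candidates are hard for all mechanisms at once.
4. Jayram's inequality turns this bound for one owner into a bound for interactive protocols.

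When records can be arbitrarily long, we obtain the whole trade-off.

**Theorem 3.2 (unrestricted records).** Suppose $\delta\le(2mT)^{-C}$, and let
$$\kappa=\min\Big\{\varepsilon^2m^2,\ \varepsilon m+\frac{\varepsilon^2m^2}{\log(1/\delta)}\Big\}.$$
In the worst case over problems with $N$ candidates, the minimax excess risk under task-global $(\varepsilon,\delta)$-DP is
$$\Theta\Big(\min\Big\{1,\ \sqrt{\frac{\log N}{T}}+\sqrt{\frac{N}{\kappa T}}\Big\}\Big),$$
and Algorithm 2 attains it.

Local DP corresponds to $m=1$, because a task may be a point mass. It needs $\Theta(N/(\alpha^2\varepsilon^2))$ tasks. Relaxing it to task-global DP divides this number by $\kappa/\varepsilon^2\le m^2$, down to the non-private limit.

We next consider individual classes. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, let records be labelled examples, and use the zero-one loss. The *dual VC dimension* $d^*$ is the largest number of classifiers in $\mathcal H$ on which the points of $\mathcal X$ realize every sign pattern.

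**Theorem 3.3 (every finite class).** Let $|\mathcal H|=N$, $d^*\ge2$ and $\alpha\le c$.

**(a)** Algorithm 1 has excess risk at most $\alpha$ with $T=O(\log N/\alpha^2)$ and
$$m=O\Big(\frac{\sqrt{d^*\log N\log(1/\delta)}\,\log(N/\alpha)}{\alpha^2\varepsilon}\Big).$$

**(b)** If $\delta\le(2mT)^{-C}$, every task-global $(\varepsilon,\delta)$-DP protocol with excess risk at most $\alpha$ for all $\mathcal Q$ satisfies $Tm^2\ge c\,d^*/(\alpha^2\varepsilon^2)$. This holds even if it may output classifiers outside $\mathcal H$.

Fix $\alpha\le c$ and $\varepsilon$, and let $\delta=1/N$. For any family of classes, the following are then equivalent:

- the classes are learnable under task-global DP with $\mathrm{polylog}\,N$ tasks and records;
- $d^*\le\mathrm{polylog}\,N$;
- one owner with $\mathrm{polylog}\,N$ records can privately release all $N$ error rates to accuracy $\alpha/4$.

For example, parities on $n$ bits have $d^*=n=\log_2N$ and are learnable. Choosing one of $N$ binary features has $d^*=N$ and is not.

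## 4 Consequences for Gradient-Based Meta-Learning

In gradient-based meta-learning the output is an initialization in $\mathbb R^d$. Its transfer risk is the risk after gradient descent on the test task. Fix any number of test records and steps, with step sizes at most $1/64$.

**Corollary 4.1.** Let $\varepsilon=1$, let $\alpha$ be a small universal constant, and let $d$ be large. For each of the following claims there is a family of $[0,1]$-valued, $O(1)$-Lipschitz, $O(1)$-smooth losses on $\mathbb R^d$ for which it holds.

1. Records have $d$ bits. If $T\le2^{cd}$ and $\delta\le(dT)^{-C}$, learning an $\alpha$-optimal initialization under task-global DP requires $m\ge cd^{3/2}$. If $\delta=0$, it requires $m\ge cd^2$.
2. Records have $2^d$ bits. If $\delta\le(2mT)^{-C}$, learning an $\alpha$-optimal initialization under task-global DP requires $Tm^2\ge c\,2^d$.

For both families, $O(d)$ tasks with one record each suffice under global DP.

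So guarantees like the convex one of Li et al. (2020) cannot extend to all smooth losses, even with unlimited computation. The corollary also bears on secure multiparty computation, which they treat as an orthogonal direction. Secure computation emulates a trusted curator with computational privacy (Beimel et al., 2008), so it can reduce the data required exponentially.

## 5 Conclusions

For general losses, task-global privacy is affordable when each owner could privately publish all of its losses. In the worst case it is affordable essentially only then. Our results are information-theoretic, and the algorithms are not efficient for exponentially large classes. Two questions remain open. One is to close the $\sqrt{\log\Lambda}$ gap in Theorem 3.1. The other is to extend Theorem 3.3 to infinite classes.

## A Tools for the Lower Bounds

We write the proofs for discrete transcripts. There are finitely many possible datasets, so real-valued messages are handled by taking densities with respect to a dominating measure. The standard concentration, contraction and tensorization inequalities used below are in Boucheron et al. (2013).

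Let $H^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$, so that $H^2\le\mathrm{TV}\le\sqrt2H$. We use group privacy: changing $j$ inputs of an $(\varepsilon,\delta)$-DP mechanism gives parameters $(j\varepsilon,je^{j\varepsilon}\delta)$.

**Lemma A.1 (Jayram, 2009).** Let the datasets be independent. For $A\subseteq[T]$, let $\Pi_A$ be the law of the transcript when the datasets of owners in $A$ have law $\nu_1$ and the others have law $\nu_0$. Then
$$H^2(\Pi_{[T]},\Pi_\emptyset)\le4\sum_tH^2(\Pi_{\{t\}},\Pi_\emptyset).$$

*Proof.* The probability of a transcript is a product of a data-independent factor and one factor for each owner. Hence $\psi_A=\sqrt{\Pi_A}$ satisfies $\psi_A\psi_{A'}=\psi_\emptyset\psi_{A\cup A'}$ for disjoint $A,A'$. Put $E(A)=\|\psi_A-\psi_\emptyset\|^2$. Since the $\psi_A$ are unit vectors, $E(A\cup A')=\|\psi_A-\psi_{A'}\|^2$.

For disjoint sets $A_1,\dots,A_n$ it follows that
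$$\sum_{i<j}E(A_i\cup A_j)=\sum_{i<j}\|\psi_{A_i}-\psi_{A_j}\|^2\le n\sum_iE(A_i).$$
For even $n$, a random perfect matching contains each pair with probability $1/(n-1)$. So the sets can be merged in pairs while multiplying the total of $E$ by at most $n/(n-1)$.

Add silent owners to make $T$ a power of two, and merge repeatedly, starting from singletons. The overall factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

Each of our hard tasks is uniform on a random list of records, which we call its *pool*. For a parameter $L\ge1$ put $\eta=e^{-L/4}$. Call a mechanism **$L$-private** if it is $(L/4,2\eta)$-DP.

**Lemma A.2.** Let $M$ be $(\varepsilon,e^{-L})$-DP on $m\le e^{L/2}$ records. If $U\ge30\varepsilon m/L$, then running $M$ on $m$ independent uniform draws from a pool of size $U$ is $L$-private as a function of the pool.

*Proof.* Put $g=L/(4\varepsilon)$. The number of times a given position is drawn is binomial with mean $m/U\le g/e^2$. By the Chernoff bound it reaches $g$ with probability at most $e^{-g}\le\eta$. Conditionally on any draws for which it does not, group privacy gives parameters at most $L/4$ and $me^{L/4}e^{-L}\le\eta$. ∎

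**Lemma A.3.** Let $w_1,\dots,w_u\in\{\pm1\}^n$ be i.i.d. with independent coordinates and mean $p$. Let $\Pi$ be the output of an $(\varepsilon',\delta')$-DP mechanism on them. For every function $a$ with $\|a(\cdot)\|_2\le1$, every $i$ and every $x\ge0$,
$$\Pr[\langle a(\Pi),w_i-p\rangle>x]\le e^{\varepsilon'-x^2/2}+\delta'.$$

*Proof.* Let $\Pi'$ be the output when $w_i$ is replaced by an independent copy. Then $\Pi'$ is independent of $w_i$, so Hoeffding's inequality bounds the corresponding probability by $e^{-x^2/2}$. Apply the DP inequality conditionally on all records and the copy, and then average. ∎

## B Proof of Theorem 3.1

For part (a), the owners' empirical losses for a given $\phi$ are i.i.d. in $[0,1]$ with mean $R(\phi)$. The expected maximum error of the averaged releases is therefore at most $\alpha/4+\sqrt{\log(2N)/(2T)}\le\alpha/2$. The excess risk is at most twice this. Since $N\ge\Lambda^C$, we have $\log(Nb/\alpha)=O(\log N)$, so $m\ge Cm^*$ suffices in Fact 3.1.

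The rest of this appendix proves part (b).

### B.1 Leakage about the Population

**Setting B.1.** Let $r\ge1$. Draw $\tau\in\mathbb R^n$ with independent coordinates such that $\sinh\tau_j$ is uniform on $[-r,r]$. Put $p_j=\tanh\tau_j$. Given $\tau$, draw $w_1,\dots,w_u\in\{\pm1\}^n$ i.i.d. with independent coordinates and mean $p$. Let $\Pi$ be the output of an $L$-private mechanism on these records, and define
$$f(\pi,\tau)=\Pr[\Pi=\pi\mid\tau]\,/\,\Pr[\Pi=\pi].$$
We write $\mathbb E_\pi$ and $\mathbb E_\tau$ for expectations under the two marginal laws.

**Lemma B.1.** In Setting B.1, $\ \Pr[\log f(\Pi,\tau)>67ru^2L]\le13un\eta$.

*Proof.* **Step 1: a log-Sobolev inequality.** One coordinate of $\tau$ has density $\rho(x)=\cosh(x)/(2r)$ on its support, so $\int1/\rho\le8r$. For a Lipschitz function $\psi$ of one coordinate, Cauchy–Schwarz gives
$$(\max\psi-\min\psi)^2\le8r\,\mathbb E(\psi')^2.$$
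Using $\log x\le x-1$ and an independent copy $\tilde\psi$,
$$\mathrm{Ent}(\psi^2)\le\frac{\mathrm{Var}(\psi^2)}{\mathbb E\psi^2}=\frac{\mathbb E(\psi-\tilde\psi)^2(\psi+\tilde\psi)^2}{2\,\mathbb E\psi^2}\le2(\max\psi-\min\psi)^2.$$
Tensorization of entropy gives, for Lipschitz functions of $\tau$,
$$\mathrm{Ent}(\psi^2)\le16r\,\mathbb E_\tau\|\nabla\psi\|^2.\tag{1}$$

**Step 2: the score is small.** A record $w$ has probability $\prod_je^{\tau_jw_j}/(2\cosh\tau_j)$. Hence
$$s(\pi,\tau):=\nabla_\tau\log f(\pi,\tau)=\mathbb E\Big[\sum_i(w_i-p)\ \Big|\ \Pi=\pi,\tau\Big].$$
Fix $\tau$ and let $a=s/\|s\|$, with $a=0$ when $s=0$. Let $\mathcal E$ be the event that $\langle a(\Pi),w_i-p\rangle>\sqrt L$ for some $i$. Lemma A.3 gives $\Pr[\mathcal E\mid\tau]\le3u\eta$.

Since $\|s\|=\langle a,s\rangle$ and $\|w_i-p\|\le2\sqrt n$, we have $\|s\|\le u\sqrt L+2u\sqrt n\Pr[\mathcal E\mid\pi,\tau]$. Therefore
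$$\|s\|^2\le2u^2L+8u^2n\Pr[\mathcal E\mid\pi,\tau].$$
Define $W(\lambda)=\Pr[f(\Pi,\tau)>\lambda]=\mathbb E_\pi\mathbb E_\tau[f\mathbf 1_{f>\lambda}]$. Then
$$\mathbb E_\pi\mathbb E_\tau\big[f\|s\|^2\mathbf 1_{f>\lambda}\big]\le2u^2L\,W(\lambda)+24u^3n\eta.\tag{2}$$

**Step 3: a recursion.** Fix $\pi$ and $\lambda>1$, and let $\psi=(\sqrt f-\sqrt\lambda)_+$. Since $\mathbb E_\tau f=1$, the set where $\psi\neq0$ has prior probability at most $1/\lambda$. Jensen's inequality then gives $\mathrm{Ent}(\psi^2)\ge(\log\lambda)\,\mathbb E_\tau\psi^2$.

Also, $\|\nabla\psi\|^2=\frac14f\|s\|^2\mathbf 1_{f>\lambda}$ almost everywhere, and $\psi^2\ge f/4$ where $f>4\lambda$. Averaging (1) over $\pi$ and using (2),
$$\tfrac14(\log\lambda)\,W(4\lambda)\le8ru^2L\,W(\lambda)+96ru^3n\eta.$$
For $\log\lambda\ge64ru^2L$ this yields $W(4\lambda)\le W(\lambda)/2+6un\eta$.

Iterate $\lceil L\rceil$ times, starting from $\log\lambda=64ru^2L$. The logarithm of the final threshold is at most $67ru^2L$. The final bound is at most $2^{-L}+12un\eta\le13un\eta$. ∎

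### B.2 One Block

A *block* is a list $\omega=(w_1,\dots,w_u)$ of vectors in $\{\pm1\}^n$. For nonempty $S\subseteq[n]$, let
$$\chi_S(\omega)=\frac1u\sum_{i=1}^u\prod_{j\in S}w_{ij}.$$

**Lemma B.2.** Let $32\le r\le n$ and $1\le L\le2n$, and put
$$u=\max\Big\{1,\Big\lfloor\sqrt{n/(1072\,rL)}\Big\rfloor\Big\},\qquad\zeta=13un\eta+2e^{-r/128}.$$
There are a law $\mu$ on blocks, a law $\sigma$ on nonempty sets $S$, and functions $g_S$ from blocks to $[-1,1]$, with the following properties for $\omega\sim\mu$.

1. $\mathbb Eg_S=\mathbb E\chi_S=0$, and $\mathbb E[g_S\chi_{S'}]=0$ for $S\ne S'$.
2. The numbers $v_S=\mathbb E[g_S\chi_S]$ lie in $[0,1]$, and $\mathbb E_{S\sim\sigma}v_S\ge7/8$.
3. $\sigma(S)\le\zeta$ for every $S$.
4. If $\Pi$ is the output of any $L$-private mechanism on $\omega$, then $\mathbb E_{S\sim\sigma}\mathbb E\,\big|\mathbb E[g_S(\omega)\mid\Pi]\big|\le\zeta$.

*Proof.* **Case $u=1$.** Let $\mu$ and $\sigma$ be uniform, and let $g_S=\chi_S$. Properties 1–3 are immediate.

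For property 4, put $f(\pi,w)=\Pr[\pi\mid w]/\Pr[\pi]$ and $\tilde f=\min\{f,e^{L/4}\}$. Averaging the DP inequality over the neighboring record gives $\Pr[\Pi\in A\mid w]\le e^{L/4}\Pr[\Pi\in A]+2\eta$ for every $A$. Hence $\mathbb E_\pi\mathbb E_w(f-\tilde f)\le2\eta$. By Parseval's identity, for each $\pi$,
$$\mathbb E_{S\sim\sigma}\big(\mathbb E_w\tilde f\chi_S\big)^2\le\frac{\mathbb E_w\tilde f^2}{2^n-1}\le\frac{e^{n/2}}{2^n-1}.$$
The quantity in property 4 is therefore at most $2\eta+2e^{-n/11}\le\zeta$.

**Case $u\ge2$.** Let $\mu$ be the law of the records in Setting B.1. Put $p_S=\prod_{j\in S}p_j$ and $g_S(\omega)=\mathbb E[p_S\mid\omega]$.

Let $\sigma_0$ include each coordinate independently with probability $q=r/(32n)$, and let $\sigma$ be $\sigma_0$ conditioned on $S\neq\emptyset$. The empty set is the most likely outcome of $\sigma_0$, and it has probability at most $e^{-r/32}<1/2$. So $\sigma\le2\sigma_0$, and property 3 follows.

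We have $\mathbb Eg_S=\mathbb E\chi_S=\mathbb Ep_S$ and $\mathbb E[g_S\chi_{S'}]=\mathbb E[p_Sp_{S'}]$. The $p_j$ are independent and symmetric, which gives property 1.

Next, $\mathbb E(1-p_j^2)=\arctan(r)/r\le2/r$, so $1-v_S\le2|S|/r$. Hence $\mathbb E_\sigma(1-v_S)\le2\cdot2qn/r=1/8$. This is property 2.

For property 4, the chain $\tau\to\omega\to\Pi$ gives $\mathbb E[g_S\mid\Pi=\pi]=\mathbb E_\tau[fp_S]$. Let $\tilde f=f\mathbf 1\{f\le e^{n/16}\}$. Since $67ru^2L\le n/16$, Lemma B.1 gives $\mathbb E_\pi\mathbb E_\tau(f-\tilde f)\le13un\eta$. For fixed $\pi$ and an independent copy $\tau'$,
$$\mathbb E_{S\sim\sigma_0}\big(\mathbb E_\tau\tilde fp_S\big)^2=\mathbb E_{\tau,\tau'}\Big[\tilde f(\tau)\tilde f(\tau')\prod_j(1-q+qp_jp_j')\Big]\le\mathbb E_{\tau,\tau'}\Big[\tilde f(\tau)\tilde f(\tau')e^{-q(n-\langle p,p'\rangle)}\Big].$$
Pairs with $\langle p,p'\rangle\le n/2$ contribute at most $e^{-r/64}$. For each $\tau$, Hoeffding's inequality gives $\Pr_{\tau'}[\langle p,p'\rangle>n/2]\le e^{-n/8}$. So the other pairs contribute at most $e^{n/16}e^{-n/8}\le e^{-r/64}$.

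Using $\sigma\le2\sigma_0$ and Cauchy–Schwarz, we get $\mathbb E_{S\sim\sigma}|\mathbb E_\tau\tilde fp_S|\le2e^{-r/128}$. Adding the truncation error proves property 4. ∎

### B.3 Keeping Only $N$ Alternatives

**Lemma B.3.** Let $\mu_0$ be a law on a finite set $\Omega$ with $|\Omega|\ge3$. Let $(\mu_\phi)$ be a family of laws whose densities $\Gamma_\phi=d\mu_\phi/d\mu_0$ satisfy $\mathbb E_{\mu_0}\Gamma_\phi^2\le N^{1/8}$. For a channel $M$ with input in $\Omega$, put $d_\phi(M)=\mathrm{TV}(M\mu_\phi,M\mu_0)$. Draw $\phi,\phi_1,\dots,\phi_N$ i.i.d. from any law on the indices. With probability at least $1-e^{-2}$, simultaneously for all $M$,
$$\frac1N\sum_id_{\phi_i}(M)\le\mathbb E_\phi\,d_\phi(M)+5N^{-1/8}\sqrt{\log|\Omega|}.$$

*Proof.* Let $\tilde\Gamma_\phi=\min\{\Gamma_\phi,N^{1/4}\}$. Then $\mathbb E_{\mu_0}(\Gamma_\phi-\tilde\Gamma_\phi)\le N^{-1/4}\,\mathbb E_{\mu_0}\Gamma_\phi^2\le N^{-1/8}$. For a law $\nu$ on $\Omega$, define
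$$G_\phi(\nu)=(1-\mathbb E_\nu\tilde\Gamma_\phi)_+\in[0,1].$$
Let $\nu_\pi$ be the posterior of the input under $\mu_0$ given the output $\pi$. Then $d_\phi(M)=\mathbb E_{\pi\sim M\mu_0}(1-\mathbb E_{\nu_\pi}\Gamma_\phi)_+$, and so
$$d_\phi(M)\le\mathbb E_\pi G_\phi(\nu_\pi)\le d_\phi(M)+N^{-1/8}.$$
It remains to bound
$$X=\sup_\nu\Big[\frac1N\sum_iG_{\phi_i}(\nu)-\mathbb E_\phi G_\phi(\nu)\Big],$$
which does not involve $M$. Let $\xi_i$ be independent random signs. By symmetrization and contraction,
$$\mathbb EX\le2\,\mathbb E\sup_\nu\frac1N\sum_i\xi_i\,\mathbb E_\nu\tilde\Gamma_{\phi_i}=2\,\mathbb E\max_{\omega\in\Omega}\frac1N\sum_i\xi_i\tilde\Gamma_{\phi_i}(\omega)\le2N^{1/4}\sqrt{\frac{2\log|\Omega|}N}.$$
The equality holds because a linear function of $\nu$ is maximized at a point mass. Changing one $\phi_i$ changes $X$ by at most $1/N$. By McDiarmid's inequality, $X\le\mathbb EX+N^{-1/2}$ with probability at least $1-e^{-2}$. Adding the three error terms gives the claim. ∎

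### B.4 Proof of Theorem 3.1(b)

**Parameters.** Put
$$\gamma=6\alpha,\qquad B=\Big\lfloor\frac{\log N}{8\gamma^2}\Big\rfloor\ge\frac{\log N}{16\gamma^2},\qquad n=\lceil b/2\rceil,\qquad r=C_1\log\Lambda.$$
Take $u,\zeta,\mu,\sigma,g_S$ from Lemma B.2. We have $\Lambda\ge6$, $L\ge C\log\Lambda$, $u\le n\le\Lambda$ and $B\le\Lambda^2$. Choose the constant $C_1$ large, and then choose $C$ large. This ensures that $32\le r\le n$, that $B2^n\le2^b$, and that $\zeta\le\Lambda^{-200}$.

Now $uL\ge\max\{L,\frac12\sqrt{nL/(1072r)}\}$. The right side is at least a constant multiple of $\sqrt{bL/\min\{\log\Lambda,b/L\}}$. So for small $c$, the hypothesis on $m$ gives
$$m\le\frac{BuL}{30\varepsilon}\le\Lambda^4\le e^{L/2}.\tag{3}$$

**Tasks and losses.** Let $\mathcal Z=[B]\times\{\pm1\}^n$. A pool $\omega=(\omega_1,\dots,\omega_B)$ consists of $B$ blocks. Its task is uniform on the $Bu$ records $(\beta,w)$, where $w$ is an entry of $\omega_\beta$. A candidate is a tuple $\phi=(S_1,\dots,S_B)$, with loss
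$$\ell(\phi,(\beta,w))=\frac12\Big(1-\prod_{j\in S_\beta}w_j\Big).$$
Under $\mathcal Q_0$ the pool has law $\mu_0=\mu^B$. Under $\mathcal Q_\phi$ it has the law $\mu_\phi$ with density
$$\Gamma_\phi(\omega)=\prod_{\beta=1}^B\big(1+\gamma g_{S_\beta}(\omega_\beta)\big).$$
The blocks remain independent under $\mu_\phi$, and $\mathbb E_{\mu_0}\Gamma_\phi^2\le(1+\gamma^2)^B\le N^{1/8}$.

**The candidate set.** Draw $N$ candidates independently from $\sigma^B$. Write $v_\phi=\frac1B\sum_\beta v_{S_\beta}$, and write $\operatorname{avg}$ for the average over the $N$ candidates. Consider three events.

- The conclusion of Lemma B.3 holds. This fails with probability at most $e^{-2}$.
- $\operatorname{avg}v_\phi\ge3/4$. By property 2 and Markov's inequality, this fails with probability at most $1/2$.
- Any two candidates agree in at most $B/8$ positions. By property 3, this fails with probability at most $N^22^B\zeta^{B/8}\le(2e^{32}\zeta^{1/8})^B<0.1$.

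The failure probabilities sum to less than one. Fix a set $\Phi$ for which all three events hold, and then fix any task-global protocol.

**One owner reveals almost nothing.** Let $M_t$ be the channel from the pool of owner $t$ to the whole transcript, when the other owners have tasks from $\mathcal Q_0$. It is $L$-private by (3) and Lemma A.2.

Take a fresh $\phi\sim\sigma^B$, and pass from $\mu_0$ to $\mu_\phi$ one block at a time. At step $\beta$, average over all the other blocks. This gives an $L$-private channel from $\omega_\beta$ to the transcript. The channel depends on $S_1,\dots,S_{\beta-1}$ but not on $S_\beta$. The step moves the law of the transcript by
$$\frac\gamma2\,\mathbb E\,\big|\mathbb E[g_{S_\beta}(\omega_\beta)\mid\Pi]\big|$$
in total variation, where $\omega_\beta\sim\mu$. By property 4 and the triangle inequality, $\mathbb E_\phi d_\phi(M_t)\le B\zeta$.

The set $\Omega$ of pools has $\log|\Omega|\le Bun\le\Lambda^4$. So for large $C$, Lemma B.3 gives
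$$\operatorname{avg}d_\phi(M_t)\le B\zeta+5N^{-1/8}\Lambda^2\le\frac1{2048\,T}.$$

**All owners together reveal little.** Let $\Pi_\phi$ and $\Pi_0$ be the laws of the transcript under $\mathcal Q_\phi$ and $\mathcal Q_0$. By Lemma A.1 and Jensen's inequality,
$$\operatorname{avg}\mathrm{TV}(\Pi_\phi,\Pi_0)\le\Big(8\sum_t\operatorname{avg}d_\phi(M_t)\Big)^{1/2}\le\frac1{16}.$$
Let $\omega$ now denote the pool of the test task, which is independent of the transcript. Replace $\Pi_\phi$ by $\Pi_0$ and apply Cauchy–Schwarz, using $\operatorname{avg}\Pr_{\mathcal Q_0}[\hat\phi=\phi]=1/N$:
$$\operatorname{avg}\Pr_{\mathcal Q_\phi}[\hat\phi=\phi]\le\frac1{16}+\operatorname{avg}\mathbb E_{\mathcal Q_0}\big[\Gamma_\phi(\omega)\mathbf 1\{\hat\phi=\phi\}\big]\le\frac1{16}+N^{1/16}N^{-1/2}\le\frac18.\tag{4}$$

**The excess risk.** For $\phi'=(S_1',\dots,S_B')$, the test risk is
$$\ell_P(\phi')=\frac12-\frac1{2B}\sum_\beta\chi_{S'_\beta}(\omega_\beta).$$
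Under $\mathcal Q_\phi$, property 1 shows that the $\beta$th summand has mean $\gamma v_{S_\beta}\mathbf 1\{S'_\beta=S_\beta\}$. Hence $R(\phi)=\frac12-\frac\gamma2v_\phi$. Moreover, for any $\phi'\in\Phi$ the means sum to at most $\gamma B(\mathbf 1\{\phi'=\phi\}+1/8)$.

It remains to bound the centered summands at $\phi'=\hat\phi$. Condition on the pool positions drawn by the $k$ test records. They touch at most $k$ blocks.

- The untouched blocks are independent of $\hat\phi$, so their centered summands have mean zero.
- For each fixed $\phi'$, the centered summands of the touched blocks are independent and $1$-subgaussian. The expected maximum of their sum over $\Phi$ is at most $\sqrt{2k\log N}$. This is at most $\gamma B/8$ when $k\le c\log N/\alpha^2$.

Together with (4), this gives $\operatorname{avg}\mathbb E_{\mathcal Q_\phi}\ell_P(\hat\phi)\ge\frac12-\frac\gamma2\cdot\frac38$. The average excess risk is therefore at least
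$$\frac\gamma2\Big(\frac34-\frac38\Big)=\frac98\alpha.$$
So the excess risk exceeds $\alpha$ under some $\mathcal Q_\phi$. ∎

## C Proofs of the Remaining Results

### C.1 Theorem 3.2: Upper Bound

We have $\kappa\le4J$. So we may assume $t_0\ge1$ and $T\ge\log N$, since otherwise the bound is trivial.

Each report on $\phi$ is unbiased for $R(\phi)$. Its variance is at most $V$, where $V=O(1)$ if $\varepsilon m\ge1$ and $V=O(1/\kappa)$ otherwise. In both cases $V/J=O(1/\kappa)$.

During the halving rounds $J<N_i\le2N/2^i$. These rounds therefore use at most
$$\sum_{i\ge0}2t_0(3/2)^i\cdot\frac{4N}{2^iJ}=\frac T2$$
owners.

Consider round $i$. Let $e_\phi$ be the estimation errors and let $\phi^*$ be the best current candidate. If $\phi^*$ is discarded, every retained $\phi$ satisfies $R(\phi)-R(\phi^*)\le|e_\phi|+|e_{\phi^*}|$. Averaging over the retained candidates shows that the best surviving risk increases by at most $|e_{\phi^*}|+\frac2{N_i}\sum_\phi|e_\phi|$. This has expectation at most $3\sqrt{V/(t_0(3/2)^i)}$. The sum over rounds is $O(\sqrt{V/t_0})=O(\sqrt{N/(\kappa T)})$.

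If $J=1$, one candidate remains. Otherwise $\varepsilon m\ge1$, and the reports are subexponential with constant parameters. Since at least $T/2$ owners remain, Bernstein's inequality shows that the last step adds $O(\sqrt{\log N/T})$. ∎

### C.2 Theorem 3.2: Lower Bound

Let $\Phi=[N]$, $\mathcal Z=\{\pm1\}^N$ and $\ell(\phi,w)=(1-w_\phi)/2$. Fix $\gamma\in(0,1]$. Under $\mathcal Q_0$, draw $p$ uniformly from $[-1,1]^N$. Under $\mathcal Q_\phi$, multiply this density by $1+\gamma p_\phi$. The task is uniform on a pool of $u$ i.i.d. vectors with independent coordinates and mean $p$.

Under $\mathcal Q_\phi$, a single record has density $1+\gamma w_\phi/3$ with respect to the uniform law. Thus $\phi$ beats every other candidate by $\gamma/6$.

**The non-private term.** Take $u=1$ and $\gamma=\min\{1,\sqrt{\log N/T}\}$. The likelihood ratio of all $T$ pools has second moment $(1+\gamma^2/9)^T\le\sqrt N$ under $\mathcal Q_0$. By Cauchy–Schwarz, as in (4), the average probability of outputting $\phi$ is at most $N^{-1/4}<0.85$. So the excess risk is $\Omega(\gamma)$.

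**The private term.** Here let $L=\log(1/\delta)$, so that $L\ge4$ and $m\le e^{L/2}$. Define $M_t$ as in Appendix B.4. We choose $u$ as follows, and $M_t$ is then $(\varepsilon',\delta')$-DP with $\delta'=3\delta^{1/4}$.

- If $\varepsilon m\le L/4$, take $u=1$ and $\varepsilon'=\varepsilon m$, using group privacy.
- Otherwise take $u=\lceil30\varepsilon m/L\rceil\le34\varepsilon m/L$ and $\varepsilon'=L/4$, using Lemma A.2.

Fix $t$. Let $\nu_0$ and $\nu_\phi$ be the output laws of $M_t$ under $\mathcal Q_0$ and $\mathcal Q_\phi$. Define
$$a_\phi=\frac{\nu_\phi-\nu_0}{\nu_\phi+\nu_0}\in[-1,1],\qquad\Delta_\phi=\sum_\pi\frac{(\nu_\phi(\pi)-\nu_0(\pi))^2}{\nu_\phi(\pi)+\nu_0(\pi)},\qquad\Delta=\sum_\phi\Delta_\phi.$$
Expectations below are under $\mathcal Q_0$. From the definitions,
$$H^2(\nu_\phi,\nu_0)\le\Delta_\phi/2,\qquad\mathbb E\|a(\Pi)\|^2\le\Delta,\qquad\Delta_\phi=\gamma\,\mathbb E[p_\phi a_\phi(\Pi)].$$

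Let $F(p)=\mathbb E[a_\phi(\Pi)\mid p]$. Integration by parts gives $\mathbb E[p_\phi F]=\frac12\mathbb E[(1-p_\phi^2)\partial_\phi F]$. Differentiating the law of the pool gives $(1-p_\phi^2)\partial_\phi F=\mathbb E[a_\phi\sum_i(w_{i\phi}-p_\phi)\mid p]$. Summing over $\phi$,
$$\Delta=\frac\gamma2\sum_{i=1}^u\mathbb E\langle a(\Pi),w_i-p\rangle.\tag{5}$$

*Suppose $\varepsilon m\ge1$.* Then $\varepsilon'\ge1$. Let $Y=\langle a/\|a\|,w_i-p\rangle$, with $Y=0$ if $a=0$. We have $|Y|\le2\sqrt N$. Lemma A.3, applied for each $p$, gives
$$\mathbb EY_+^2\le\int_0^{4N}\big(\min\{1,e^{\varepsilon'-x/2}\}+\delta'\big)\,dx\le4(\varepsilon'+N\delta').$$
Cauchy–Schwarz in (5) yields $\Delta\le\gamma u\sqrt{\Delta(\varepsilon'+N\delta')}$. Hence $\Delta\le\gamma^2u^2(\varepsilon'+N\delta')$. For both choices of $u$ we have $u^2\varepsilon'=O(\kappa)$.

*Suppose $\varepsilon m<1$.* Then $u=1$ and $\varepsilon'^2=\kappa$. Let $X=\langle a(\Pi),w_1-p\rangle$. Define $X'$ in the same way, but with the transcript generated from an independent copy of $w_1$ given $p$. Then $\mathbb EX'=0$, $\mathbb EX'^2\le\Delta$, and $|X|,|X'|\le2N$. Applying the DP inequality to the positive and negative parts,
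$$\mathbb EX\le\sinh(\varepsilon')\,\mathbb E|X'|+4N\delta'\le2\varepsilon'\sqrt\Delta+4N\delta'.$$
With (5), this gives $\Delta\le\gamma^2\kappa+4N\delta'$.

In all cases $\Delta/N=O(\gamma^2\kappa/N+m^2\delta^{1/4})$. Take $\gamma=c\min\{1,\sqrt{N/(\kappa T)}\}$. By Lemma A.1 and the assumption on $\delta$,
$$\frac1N\sum_\phi\mathrm{TV}(\Pi_\phi,\Pi_0)\le\frac1{10}.\tag{6}$$
The average probability of outputting $\phi$ under $\mathcal Q_\phi$ is then at most $1/N+1/10\le0.6$. So the excess risk is $\Omega(\gamma)$. ∎

### C.3 Theorem 3.3

**(a)** By Sauer's lemma, the points of $\mathcal X$ induce at most $(N+1)^{d^*}$ distinct vectors $(h(x))_{h\in\mathcal H}$. Replace each point by its vector, which leaves the losses unchanged. Then argue as in Theorem 3.1(a), using Fact 3.1 with $b=O(d^*\log N)$.

**(b)** Choose $h_1,\dots,h_{d^*}\in\mathcal H$ and points $x_v$, for $v\in\{\pm1\}^{d^*}$, with $h_j(x_v)=v_j$. Use the tasks from the private term of Appendix C.2, with $d^*$ in place of $N$. Each owner converts each record $w$ into the labelled example $(x_{yw},y)$, using a fresh uniform sign $y$. The resulting protocol is task-global DP in the original records. So (6) holds with $\gamma=c\min\{1,\sqrt{d^*/(\kappa T)}\}$.

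For any classifier $h$, let $A_j(h)=\mathbb E_v[v_jh(x_v)]$ with $v$ uniform. Under $\mathcal Q_j$,
$$\mathbb E[y\,h(x)]=\mathbb E_{w,y\text{ uniform}}\big[(1+\gamma w_j/3)\,y\,h(x_{yw})\big]=\gamma A_j(h)/3.$$
Since $A_j(h_j)=1$, the excess risk of $h$ is at least $\frac\gamma6(1-A_j(h))$.

Parseval's identity gives $\frac1{d^*}\sum_jA_j(h)\le1/\sqrt{d^*}\le1/\sqrt2$ for every $h$. By (6), the output $\hat h$ satisfies
$$\frac1{d^*}\sum_j\mathbb E_{\mathcal Q_j}A_j(\hat h)\le\frac1{\sqrt2}+\frac15<0.91.$$
Hence $\alpha\ge\gamma/70$. When $\alpha$ is below a small constant, this forces $\kappa T\ge cd^*/\alpha^2$. Finally, $\kappa\le\varepsilon^2m^2$. ∎

### C.4 Corollary 4.1

Take any problem with $N=2^d$ candidates. By a volume argument, the unit ball of $\mathbb R^d$ contains points $\theta_\phi$, one per candidate, at pairwise distance at least $1/2$. Define
$$\tilde\ell(\theta,z)=1-\sum_\phi\big(1-\ell(\phi,z)\big)\big(1-16\|\theta-\theta_\phi\|^2\big)_+^2.$$
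The summands are nonzero only on disjoint open balls of radius $1/4$. So $\tilde\ell$ takes values in $[0,1]$, and it is $O(1)$-Lipschitz and $O(1)$-smooth.

Inside the ball around $\theta_\phi$, every gradient equals $\lambda(\theta-\theta_\phi)$ for some $\lambda\in[0,64]$. Gradient descent with step size at most $1/64$ therefore stays in that ball, where $\tilde\ell(\theta,z)\ge\ell(\phi,z)$. Equality holds at the fixed point $\theta_\phi$. Outside the balls the gradient vanishes and the loss is $1$.

It follows that the best initialization has transfer risk $\min_\phi R(\phi)$. It also follows that any initialization yields a candidate whose transfer risk is no larger.

Claim 1 now follows from Theorem 3.1(b) with $b=d$. Here $L\ge\log\Lambda$, and $L=b$ when $\delta=0$. Claim 2 follows from Theorem 3.2. Under global DP, run the exponential mechanism over the points $\theta_\phi$ with one record per task. ∎
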